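\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Cr}{C_{\mathrm{rem}}}

\title{Beyond Paired Reversal: Nested Block Reversal Schemes for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of without-replacement stochastic gradient descent (SGD) depends on the order of the data. Nguyen, Phan and Kalagnanam showed that averaging an epoch with its reversal reduces this dependence to $O(\gamma^3n^3)$ per epoch, for $n$ examples and step size $\gamma$. We first sharpen their theorem: the permutation variance of paired reversal is $O(\gamma^6n^5)$, a factor $n$ below their bound, and this order is attained. We then go beyond paired reversal with \emph{nested block reversal}, a data-independent schedule in which a sigma--delta feedback rule decides the orientation of every dyadic block. For strongly convex sums with Lipschitz Hessians, the last iterate of plain SGD lies within $O(\gamma^2n\log n)$ of an order-independent point in root mean square, apart from an exponentially decaying term. After $K$ epochs the error is $\widetilde O(1/(n^2K^2))$, in any dimension, once $K$ exceeds a problem-dependent multiple of $\log^2n$. Random reshuffling and paired reversal need polynomially many epochs to reach this rate. A lower bound on convex quadratics shows that no ordering improves on it with a constant step size. For convex components the two bounds agree up to an absolute constant.
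\end{abstract}

\section{Introduction}

Epoch-based SGD visits each of $n$ examples once per epoch, and the order of the visits is left to the user. The usual choice is random reshuffling (RR). On strongly convex problems with Lipschitz Hessians, its mean squared error after $K$ epochs is of order $1/(n^2K^2)+1/(nK^3)$, up to logarithms \citep{safran,li}. The second term comes from fluctuations caused by the order, and it dominates whenever there are fewer epochs than examples.

Reversal reduces these fluctuations. Nguyen, Phan and Kalagnanam \citep{npk} average the epoch map of a permutation with that of its reverse. They prove that the result varies by $O(\gamma^3n^3)$ over permutations and has variance $O(\gamma^6n^6)$. We show that the correct order of this variance is $\gamma^6n^5$, and that it leaves an error of order at least $1/(nK^5)$ after $K$ epochs. Thus paired reversal gains powers of $K$ over RR but keeps the factor $1/n$.

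We remove this term. Reversing a list amounts to exchanging the two halves of every dyadic block at once. Our schedule, \emph{nested block reversal} (NBR, Algorithm~\ref{alg:nbr}), decides each exchange separately, using a feedback rule from one-bit quantization. It outputs one permutation per epoch and reads neither losses nor gradients. The optimizer is ordinary SGD with a constant step size and no averaging.

\paragraph{Contributions.}
\begin{itemize}
\item Under the assumptions of \citep{npk} and $\gamma nL\le1$, moving one example changes the paired-reversal map by $O(\gamma^3n^2)$. This recovers their sensitivity bound up to a factor $2$ and gives the sharp variance bound $O(\gamma^6n^5)$ (Theorem~\ref{thm:paired}, Proposition~\ref{prop:sharp}).
\item Our main result, Theorem~\ref{thm:main}, bounds the order dependence of an entire NBR run on a strongly convex problem. With the standard step size, the permutation variance of the output is $\widetilde O(1/(n^2K^4))$. For paired reversal it can be $\Omega(1/(nK^5))$.
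\item For convex components, the last iterate of NBR has objective gap $O\big(LG^2\log^2(nK)/(\mu^2n^2K^2)\big)$ after polylogarithmically many epochs (Corollary~\ref{cor:rate}).
\item A lower bound on four-dimensional quadratics matches this rate, logarithms included, for every ordering and every constant step size (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Error after $K$ epochs on strongly convex problems. Logarithms and problem constants are omitted, and each result has its own conditions on $K$ and $\gamma$.}
\begin{tabular}{lll}
\toprule
Ordering & Error & Scope\\
\midrule
RR \citep{safran,li} & $\Theta(n^{-2}K^{-2}+n^{-1}K^{-3})$ & Lipschitz Hessian\\
FlipFlop with RR \citep{rajput} & $O(n^{-2}K^{-2}+n^{-1}K^{-5})$ & quadratics\\
GraB \citep{grab,cha} & $O(\mathcal H^2n^{-2}K^{-2})$ & reads gradients; herding constant $\mathcal H$\\
Paired reversal (Proposition~\ref{prop:sharp}) & $\Omega(n^{-1}K^{-5})$ & quadratics\\
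NBR (Corollary~\ref{cor:rate}) & $O(n^{-2}K^{-2})$ & Lipschitz Hessians\\
Any order (Theorem~\ref{thm:lower}) & $\Omega(n^{-2}K^{-2})$ & quadratics\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Reshuffling and reversal.}
Safran and Shamir \citep{safran} proved the RR lower bound above. Li \citep{li} recently matched it assuming only that the average Hessian is Lipschitz. Besides \citep{npk}, the closest work to ours is FlipFlop, due to Rajput, Lee and Papailiopoulos \citep{rajput}, which reverses the order every second epoch and is analyzed on quadratics. For non-quadratic problems, reversal has been combined with changes to the optimizer: momentum in \citep{shaw}, and extragradient with anchoring in \citep{chae}, where the rate is $\widetilde O(1/(nK^4))$. The first-order bias that appears in our main theorem is known from \citep{gop,rajput}. Its removal by extrapolation follows \citep{ddb,evv}.

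\paragraph{Optimized orders and lower bounds.}
GraB \citep{grab} builds each permutation by balancing observed gradients, and it needs no Hessian regularity. Its bound contains a herding constant $\mathcal H$, whose worst-case Euclidean value grows with the dimension. For arbitrary permutations, \citep{rajput} proves a lower bound $\Omega(1/(n^3K^2))$ on convex quadratics in dimension $2n+1$. Cha, Lee and Yun \citep{cha} prove $\Omega(1/(n^2K^2))$, even for averages of end-of-epoch iterates. Their theorem for convex components concerns a class with no Hessian regularity, so we prove a separate bound for our smaller class.

\paragraph{Noise shaping.}
Dividing consecutive integers into classes with equal power sums is a problem that goes back to Prouhet \citep{prouhet}. We need an approximate version with exponential weights, and we solve it by sigma--delta modulation \citep{dd}. The greedy sign rule with quadratically spaced feedback is G\"unt\"urk's \citep{gunturk}; see also \citep{dgk}. We adapt it to irregular sampling points, run it backward in time, and apply it recursively to produce permutations.

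\section{Problem Setup and Background}

Let $n\ge2$ and $F=\frac1n\sum_{i=1}^nf_i$ on $\R^d$. An SGD step on example $i$ is the map $x\mapsto x-\gamma\nabla f_i(x)$. For $\pi\in\mathcal S_n$, let $T_\pi(w)$ be the result of taking these steps in the order $\pi(1),\dots,\pi(n)$, starting from $w$. The paired-reversal map of \citep{npk} is $\bar T_\pi=\frac12(T_\pi+T_{\Rev(\pi)})$, where $\Rev(\pi)(t)=\pi(n+1-t)$. Norms are Euclidean or spectral, and $\Var(X)=\E\|X-\E X\|^2$.

\subsection{The Nested Block Reversal Rule}

Put
\[
r=\lceil\log_2n\rceil,\qquad N=2^r,\qquad p=r+1,\qquad d_j=1+16j^2\quad(0\le j<p).
\]
The following \emph{sign rule} converts points $t_k\in[k,k+1)$, $k\ge0$, into signs $s_k$. Let
\[
c_{k,j}=\prod_{0\le l<p,\ l\ne j}\frac{t_{k+d_l}-t_k}{t_{k+d_l}-t_{k+d_j}}
\]
be the Lagrange weights for extrapolating to $t_k$ from the $p$ points $t_{k+d_j}$. For $k=0,1,\dots$ set
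\begin{equation}\label{eq:sign}
a_k=\sum_{j:\,d_j\le k}c_{k-d_j,j}\,u_{k-d_j},\qquad
s_k=\begin{cases}-1,&a_k\ge0,\\+1,&a_k<0,\end{cases}\qquad u_k=a_k+s_k.
\end{equation}

The examples are placed in $N$ \emph{slots}, some of which stay empty. Halving $\{1,\dots,N\}$ repeatedly gives the dyadic blocks, and we write $B^+,B^-$ for the halves of a block $B$. Epoch $e\in\{1,\dots,K\}$ has \emph{age} $k=K-e$.

\begin{algorithm}[h]
\caption{Nested Block Reversal (NBR)}\label{alg:nbr}
\begin{algorithmic}[1]
\REQUIRE number of examples $n$, number of epochs $K$
\STATE $m_k(\{1,\dots,N\})\leftarrow kN$ for $k\ge0$
\FOR{each dyadic block $B$ of size $2b\ge2$, larger blocks first}
\STATE compute $(s_k(B))_{k\ge0}$ by \eqref{eq:sign} with $t_k=m_k(B)/N$
\STATE $m_k(B^\pm)\leftarrow m_k(B)+b\,(1\mp s_k(B))/2$
\ENDFOR
\STATE draw one assignment $\tau\sim\mathrm{Unif}(\mathcal S_N)$
\FOR{$e=1,\dots,K$}
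\STATE list the slots $a$ in decreasing order of $m_{K-e}(\{a\})$
\STATE \textbf{output} the corresponding labels $\tau(a)$, omitting those above $n$, as $\pi_e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $m_k(a)=m_k(\{a\})$. By induction, the slots of $B$ receive the values $m_k(B),\dots,m_k(B)+|B|-1$, all of which lie in $[kN,(k+1)N)$. Hence the sign rule applies and each $\pi_e$ is a permutation of $\{1,\dots,n\}$. Counting empty slots, exactly $m_k(a)$ visits follow the visit to slot $a$ at age $k$.

The sign $s_k$ depends only on $t_0,\dots,t_{k+16r^2}$, so only the first $K+16r^3$ ages are needed. The schedule therefore costs $O(np^2(K+p^3))$ scalar operations, whatever the dimension. We denote the end-of-epoch iterates by $w^{(e)}=T_{\pi_e}(w^{(e-1)})$, with $w^{(0)}$ fixed.

\subsection{Block Splitting: Equal Weights for All Examples}

To see the purpose of the construction, let $n=N$ and $f_i(x)=\frac\lambda2x^2+g_ix$ with $\sum_ig_i=0$. Write $1-\gamma\lambda=e^{-\theta/N}$. SGD started at the minimizer ends at $-\gamma\sum_aW_a(\theta)g_{\tau(a)}$, where
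\begin{equation}\label{eq:W}
W_a(\theta)=\sum_{k<K}e^{-\theta m_k(a)/N}.
\end{equation}
This vanishes if all slots have the same weight. Since the curvature is unknown and varies with direction, the weights must nearly agree for all small $\theta$ simultaneously. Splitting a block creates an imbalance proportional to $\sum_ks_ke^{-\theta t_k}$, so it suffices to make these signed sums small.

\subsection{Sign Feedback: Cancellation to High Order}

The choice $s_k(B)=(-1)^k$ for all $B$ alternates one permutation with its reverse, and it leaves an imbalance of order $\theta$. Rule~\eqref{eq:sign} instead passes the residual $u_k$ of each choice to $p$ earlier epochs, in a way that is exact for polynomials of degree below $p$. The imbalance falls to $(16p\theta)^p$. The residuals eventually reach the beginning of training, whose influence on the output is exponentially small.

\section{Advantages of Nested Reversal}\label{sec:results}

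We first determine what paired reversal achieves, and then analyze NBR. Appendix~\ref{app} contains the proofs.

\paragraph{Assumptions.}
Throughout, each $f_i$ is twice differentiable and satisfies, for all $x,y$,
\begin{equation}\label{eq:smooth}
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho\|x-y\|.
\end{equation}
The letters $c,C$ without subscripts denote positive absolute constants.

\subsection{Paired Reversal: The Sharp Permutation Variance}

Fix $w$ and suppose that
\begin{equation}\label{eq:G}
\|\nabla f_i(x)\|\le G\quad\text{for all $i$ and all $x$ with }\|x-w\|\le\gamma nG.
\end{equation}
With $\Cr=(\rho G^2+L^2G)/2$, the bounds of \citep{npk} are
\[
\|\bar T_\pi(w)-\bar T_{\pi'}(w)\|\le2\Cr\gamma^3n^3,\qquad\Var(\bar T_\pi(w))\le\Cr^2\gamma^6n^6.
\]
For $\gamma nL>1$ the first is at least half the trivial bound $2\gamma nG$, so we take $\gamma nL\le1$. Our variance estimates use the spectral gap $2/m$ of the random transposition walk on $\mathcal S_m$, in the following form.

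\begin{lemma}[Diaconis and Shahshahani \citep{ds}]\label{lem:poincare}
For $m\ge2$, a uniform $\tau\in\mathcal S_m$ and any $\phi:\mathcal S_m\to\R^d$,
\[
\Var(\phi(\tau))\le\frac1{2m}\sum_{a<b}\E\|\phi(\tau)-\phi(\tau\circ(a\,b))\|^2\le\frac m4\max_{a<b}\E\|\phi(\tau)-\phi(\tau\circ(a\,b))\|^2.
\]
\end{lemma}

A \emph{move} deletes one entry of a permutation and reinserts it elsewhere. The Ulam distance $d_U(\pi,\pi')\le n-1$ is the least number of moves taking $\pi$ to $\pi'$.

\begin{theorem}\label{thm:paired}
Assume \eqref{eq:smooth}, \eqref{eq:G} and $\gamma nL\le1$. For all $\pi,\pi'\in\mathcal S_n$,
\[
\|\bar T_\pi(w)-\bar T_{\pi'}(w)\|\le4\Cr\gamma^3n^2\,d_U(\pi,\pi').
\]
For uniform $\pi$, $\Var(\bar T_\pi(w))\le16\Cr^2\gamma^6n^5$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:paired}. \qed

\begin{proposition}\label{prop:sharp}
Let $n\ge4$ be even, let $\gamma nL\le\frac12$, and let $f_i(x)=\frac L2x^2+\frac G2\varepsilon_ix$ with signs $\varepsilon_i$ summing to zero. Then \eqref{eq:G} holds at $w=0$, and for uniform $\pi$,
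\[
\Var(\bar T_\pi(0))\ge c\,L^4G^2\gamma^6n^5.
\]
Suppose $\bar T$ is applied $K\ge1/(\gamma nL)$ times from a fixed point, using either independent uniform permutations or a single one. Then the output has variance at least $c\,L^3G^2\gamma^5n^4\ge c\,G^2/(L^2nK^5)$.
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:sharp}. \qed

Further progress therefore requires a different scheme.

\subsection{Weight Equalization by Nested Reversal}

\begin{lemma}\label{lem:sign}
For any points $t_k\in[k,k+1)$, any $K\ge1$ and any $\theta\in(0,1]$, the signs \eqref{eq:sign} satisfy
\[
\Big|\sum_{k<K}s_k\Big|\le8p,\qquad\theta\,\Big|\sum_{k<K}s_ke^{-\theta t_k}\Big|\le(16p\theta)^p+2e^{-\theta K}.
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:sign}. \qed

\begin{lemma}\label{lem:weights}
The NBR schedule has the following properties.
\begin{itemize}
\item[(a)] For each $\theta\in(0,1]$ there is a number $\overline W(\theta)$ such that every slot $a$ satisfies $|W_a(\theta)-\overline W(\theta)|\le\frac12(16p\theta)^p+e^{-\theta K}$.
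\item[(b)] Let $\varepsilon_e(a,b)$ be $1$ if slot $b$ precedes slot $a$ in epoch $e$, $-1$ if it follows $a$, and $0$ if $a=b$. Then $|\sum_{e'\le e}\varepsilon_{e'}(a,b)|\le16p$ for all $a,b,e$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:weights}. \qed

Part (b) retains the mechanism of paired reversal: each pair of examples appears in its two orders almost equally often. Part (a) is the additional cancellation.

\subsection{Order-Sensitivity Reduction over a Full Run}

From now on we replace \eqref{eq:G} by the assumption that
\begin{equation}\label{eq:sc}
F\text{ is $\mu$-strongly convex with minimizer }w_*,\qquad\max_i\|\nabla f_i(w_*)\|\le G.
\end{equation}
The components may be nonconvex. Put $g_i=\nabla f_i(w_*)$, $H_i=\nabla^2f_i(w_*)$, $\kappa=L/\mu$, and
\[
v=-\frac12\Big(\sum_iH_i\Big)^{-1}\sum_iH_ig_i,\qquad\Lambda=L^2+p\mu L+\kappa\rho G,\qquad D=\|w^{(0)}-w_*\|+\frac G\mu.
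\]
The vector $v$ does not depend on any ordering, and $\|v\|\le\kappa G/2$. For fixed problem constants, $\Lambda=O(\log n)$.

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,C$ with the following property. Assume \eqref{eq:smooth}, \eqref{eq:sc} and $\gamma n\Lambda\le c\mu$. For every $K\ge1$, SGD with the NBR schedule satisfies $w^{(K)}=w_*+\gamma v+R_\tau$, where
\begin{align}
\big(\E\|R_\tau\|^2\big)^{1/2}&\le De^{-\gamma n\mu K/2}+C\,\frac{\kappa\Lambda G}{\mu}\,\gamma^2n,\label{eq:main}\\
\max_\tau\|R_\tau\|&\le De^{-\gamma n\mu K/2}+C\,\frac{\kappa\Lambda G}{\mu}\,\gamma^2n^2.\label{eq:mainworst}
\end{align}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}. \qed

The variance of $w^{(K)}$ is at most $\E\|R_\tau\|^2$. Once the exponential term has decayed, it is $O(\gamma^4n^2\log^2n)$, against $\Omega(\gamma^5n^4)$ for paired reversal in Proposition~\ref{prop:sharp}. For $\gamma$ of order $1/(nK)$ the gain is a factor $n/K$, up to logarithms.

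The scales can also be compared per epoch, since errors accumulate over about $1/(\gamma n\mu)$ epochs. Up to a factor $\log n$, the worst-case bound \eqref{eq:mainworst} corresponds to the $\gamma^3n^3$ of \citep{npk}, now obtained with a single pass. The bound \eqref{eq:main} corresponds to $\gamma^3n^2$.

\subsection{Convergence Rate and Sharpness}

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:smooth} and \eqref{eq:sc}. Let $\ell=\log(nK)$ and $\gamma=4\ell/(\mu nK)$, and suppose $K\ge C\Lambda\ell/\mu^2$.
\begin{itemize}
\item[(a)] The last iterate of NBR satisfies
\[
\E\|w^{(K)}-w_*\|^2\le\frac{2D^2}{(nK)^4}+\frac{C\kappa^2G^2\ell^2}{\mu^2n^2K^2},\qquad
\Var(w^{(K)})\le\frac{2D^2}{(nK)^4}+\frac{C\kappa^2\Lambda^2G^2\ell^4}{\mu^6n^2K^4}.
\]
\item[(b)] If every $f_i$ is convex and $K\ge C\kappa\Lambda\ell/\mu^2$, then
\[
\E F(w^{(K)})-F(w_*)\le\frac{2LD^2}{(nK)^4}+\frac{CLG^2\ell^2}{\mu^2n^2K^2}.
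\]
\item[(c)] Let $\widetilde w^{(K)}$ be the output of a second run with step size $2\gamma$. Then $\E\|2w^{(K)}-\widetilde w^{(K)}-w_*\|^2$ is at most an absolute constant times the variance bound in (a), hence $\widetilde O(1/(n^2K^4))$.
\end{itemize}
\end{corollary}
\noindent\textbf{Proof.} See Appendix~\ref{app:rate}. \qed

For fixed $L,\mu,\rho,G$, the conditions on $K$ hold once $K$ exceeds a multiple of $\log^2n$. The next theorem shows that part (b) cannot be improved, even by an ordering chosen with full knowledge of the problem.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $G>0$ and $\kappa=L/\mu\ge60$. There are convex quadratics $f_1,\dots,f_n$ on $\R^4$ satisfying \eqref{eq:smooth} and \eqref{eq:sc}, and a starting point within $2G/\mu$ of $w_*$, with the following property. If $nK\ge\max\{3,\kappa\log^2(nK)\}$, then for every constant step size and every sequence of $nK$ indices, the last SGD iterate $w$ satisfies
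\[
F(w)-F(w_*)\ge10^{-5}\,\frac{LG^2\log^2(nK)}{\mu^2n^2K^2}.
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:lower}. \qed

The extrapolated point in Corollary~\ref{cor:rate}(c) is not an SGD iterate, so this lower bound does not apply to it.

\section{Conclusion}

Paired reversal has permutation variance of order $\gamma^6n^5$ per epoch, which leaves an error proportional to $1/n$. Orienting the dyadic blocks separately removes that error. For convex components with Lipschitz Hessians and a strongly convex average, a schedule computed from $n$ and $K$ alone attains the best worst-case last-iterate rate available to constant-step SGD, after polylogarithmically many epochs.

The main theorem has limits. It needs strong convexity, which the one-epoch results of \citep{npk} and Theorem~\ref{thm:paired} do not. The horizon $K$ must be known, because the schedule is built backward from the last epoch. We have not optimized the absolute constants or the power of $\kappa$ in the required number of epochs, and we report no experiments.

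\appendix
\section{Proofs for Section~\ref{sec:results}}\label{app}

\subsection{Proof of Theorem~\ref{thm:paired}}\label{app:paired}

\begin{proof}
In this proof $g_j=\nabla f_j(w)$ and $H_j=\nabla^2f_j(w)$. Let $\omega$ be the list obtained by deleting example $i$ from $\pi$, and suppose that $m$ examples precede $i$ in $\pi$. Let $x_0=w,\dots,x_{n-1}$ be the iterates along $\omega$. For $t\ge m$, let $x_t+\delta_t$ be the iterate along $\pi$ after $t+1$ steps. By \eqref{eq:G}, an iterate reached in $s\le n$ steps lies within $s\gamma G$ of $w$.

\paragraph{Step 1: The inserted step.}
We have $\delta_m=-\gamma\nabla f_i(x_m)$ and $\|x_m-w+\gamma\sum_{s\le m}g_{\omega(s)}\|\le\gamma^2LGm^2/2$. Expanding $\nabla f_i$ at $w$ gives
\[
\Big\|\delta_m+\gamma g_i-\gamma^2H_i\sum_{s\le m}g_{\omega(s)}\Big\|\le\Cr\gamma^3m^2.
\]

\paragraph{Step 2: Its propagation.}
For $t>m$ we have $\delta_t=(I-\gamma M_t)\delta_{t-1}$, where $M_t$ is the average of $\nabla^2f_{\omega(t)}$ on the segment from $x_{t-1}$ to $x_{t-1}+\delta_{t-1}$. Thus $\|M_t\|\le L$ and $\|M_t-H_{\omega(t)}\|\le\rho t\gamma G$. Since $\gamma nL\le1$,
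\[
\|\delta_{t-1}+\gamma g_i\|\le\gamma^2LGm+\gamma G\big((1+\gamma L)^{t-1-m}-1\big)\le2\gamma^2LGt.
\]
Hence $\|M_t\delta_{t-1}+\gamma H_{\omega(t)}g_i\|\le4\Cr\gamma^2t$. Summing over $m<t<n$ gives
\[
\Big\|\delta_{n-1}-\delta_m-\gamma^2\sum_{t>m}H_{\omega(t)}g_i\Big\|\le2\Cr\gamma^3(n^2-m^2).
\]

\paragraph{Step 3: Symmetrization.}
Reversal exchanges the examples before $i$ with those after $i$. Applying Steps 1 and 2 to both $\pi$ and $\Rev(\pi)$ and averaging, we obtain
\[
\Big\|\bar T_\pi(w)-\bar T_\omega(w)+\gamma g_i-\frac{\gamma^2}2\sum_{j\ne i}(H_ig_j+H_jg_i)\Big\|\le2\Cr\gamma^3n^2.
\]
Only $\bar T_\pi(w)$ depends on the position of $i$. One move therefore changes it by at most $4\Cr\gamma^3n^2$, which proves the first claim. A transposition takes at most two moves, so Lemma~\ref{lem:poincare} bounds the variance by $\frac n4(8\Cr\gamma^3n^2)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

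\begin{proof}
For $|x|\le\gamma nG$ we have $|f_i'(x)|\le\gamma nLG+G/2\le G$. With $q=1-\gamma L$,
\[
\bar T_\pi(w)=q^nw-\frac{\gamma G}2\sum_{t=1}^nb_t\varepsilon_{\pi(t)},\qquad b_t=\frac{q^{n-t}+q^{t-1}}2.
\]
Distinct entries of $(\varepsilon_{\pi(t)})_t$ have covariance $-1/(n-1)$. The sum therefore has variance $\frac n{n-1}\sum_t(b_t-\bar b)^2$, where $\bar b$ is the mean of the $b_t$.

Every second difference of $(b_t)$ is at least $(\gamma L)^2q^n\ge(\gamma L)^2/2$. Let $h=\lfloor n/3\rfloor\ge n/5$. For $1\le t\le h$ we get $b_t-2b_{t+h}+b_{t+2h}\ge h^2(\gamma L)^2/2$. Cauchy--Schwarz on these $h$ disjoint triples gives $\sum_t(b_t-\bar b)^2\ge h^5(\gamma L)^4/24$, which proves the first claim.

After $K$ applications with independent permutations, the variance is multiplied by
\[
\sum_{k<K}q^{2nk}=\frac{1-q^{2nK}}{1-q^{2n}}\ge\frac{1-e^{-2}}{2\gamma nL}.
\]
With a single permutation the factor is $(\sum_{k<K}q^{nk})^2$, which is at least as large. The final inequality uses $\gamma\ge1/(nLK)$.
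\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

\begin{proof}
We bound the weights first, then the residuals $u_k$, and then the two sums.

\paragraph{Step 1: The weights.}
Fix $k$ and let $\delta_j=t_{k+d_j}-t_k$. Then $0<\delta_j<16j^2+2$, and $|\delta_l-\delta_j|>16|l^2-j^2|-1$ for $l\ne j$. Put $z=\frac2{15}\sum_{l\ge1}l^{-2}=\pi^2/45$. We have
\[
|c_{k,0}|=\prod_{l=1}^r\Big(1+\frac{\delta_0}{\delta_l-\delta_0}\Big)\le\prod_{l=1}^r\Big(1+\frac2{15l^2}\Big)\le e^z<1.25.
\]
For distinct $j,l\ge1$,
\[
\frac{\delta_l}{|\delta_l-\delta_j|}\le\frac{l^2}{|l^2-j^2|}\Big(1+\frac1{8l^2}\Big)\Big(1+\frac1{15(l-j)^2}\Big).
\]
The product over $l$ of each of the last two factors is at most $e^z$. For the first factor,
\[
\prod_{1\le l\le r,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le2.
\]
The factor of $c_{k,j}$ with $l=0$ has absolute value at most $2/(15j^2)$. Hence $|c_{k,j}|\le4e^{2z}/(15j^2)<0.42/j^2$ for $j\ge1$. With $\bar c_j=\sup_k|c_{k,j}|$, it follows that
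\[
\sum_j\bar c_j\le1.25+0.42\,\frac{\pi^2}6<2,\qquad\sum_jd_j\bar c_j\le1.25+17\cdot0.42\,r\le8p.
\]

\paragraph{Step 2: The residuals.}
If $|u_l|\le1$ for all $l<k$, then $|a_k|\le2$, and the choice of $s_k$ gives $|u_k|\le1$. By induction this holds for all $k$.

\paragraph{Step 3: The unweighted sum.}
Since $s_k=u_k-a_k$ and $\sum_jc_{k,j}=1$,
\[
\sum_{k<K}s_k=\sum_{k<K}u_k\sum_{j:\,k+d_j\ge K}c_{k,j}.
\]
Each $j$ occurs for at most $d_j$ values of $k$, so the absolute value is at most $8p$.

\paragraph{Step 4: The weighted sum.}
Let $\phi(t)=e^{-\theta t}$. Rearranging absolutely convergent series gives
\[
\sum_{k\ge0}s_k\phi(t_k)=\sum_{k\ge0}u_k\Big(\phi(t_k)-\sum_jc_{k,j}\phi(t_{k+d_j})\Big).
\]
By the Lagrange remainder formula, the expression in parentheses has absolute value at most $\theta^pe^{-\theta k}\prod_j\delta_j/p!$. Since $\prod_j\delta_j\le16^p(p!)^2/8$, this is at most $\frac18(16p\theta)^pe^{-\theta k}$. For $\theta\le1$ we have $\theta\sum_{k\ge0}e^{-\theta k}\le2$. Thus $\theta$ times the infinite sum has absolute value at most $(16p\theta)^p$. Deleting the terms with $k\ge K$ changes this quantity by at most $2e^{-\theta K}$.
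\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

\begin{proof}
(a) Define $W_B$ as in \eqref{eq:W}, with $m_k(B)$ in place of $m_k(a)$. If $|B|=2b$ and $q_b=e^{-\theta b/N}$, the construction gives
\[
W_{B^\pm}=\frac{1+q_b}2\,W_B\pm\frac{1-q_b}2\sum_{k<K}s_k(B)e^{-\theta m_k(B)/N}.
\]
Let $\overline W=W_{\{1,\dots,N\}}\prod_b\frac{1+q_b}2$, where $b$ ranges over $1,2,4,\dots,N/2$. Apply the identity along the chain of blocks that contain $a$. Each factor $(1+q_b)/2$ is at most $1$, and $\sum_b(1-q_b)/2\le\theta/2$. The claim now follows from Lemma~\ref{lem:sign}.

(b) For $a\ne b$, let $B$ be the smallest dyadic block containing both slots. Then $\varepsilon_e(a,b)=\pm s_{K-e}(B)$, with a sign that does not depend on $e$. A sum over consecutive epochs is thus a difference of two partial sums of $(s_k(B))$, each bounded by $8p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

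We first reduce to $n=N$. Set $f_i=0$ for $n<i\le N$, so that visiting an empty slot is an SGD step that does nothing. This leaves the iterates, $w_*$, $v$ and $p$ unchanged. It replaces $\mu$ by $\mu n/N\ge\mu/2$, which preserves the product $n\mu$. Each of $n,\kappa,\Lambda$ grows by a factor at most $2$. It therefore suffices to prove the theorem for $n=N$, with $G/(2\mu)$ in place of $G/\mu$ in the definition of $D$.

Translate so that $w_*=0$. Put $\eta=\gamma N$, $H=\frac1N\sum_iH_i$ and $A_i=H_i-H$. Then $\sum_ig_i=0$, $\sum_iA_i=0$ and $\|A_i\|\le2L$. The step-size condition gives
\begin{equation}\label{eq:small}
\eta L^2\le c\mu,\qquad p\eta L\le c,\qquad\eta\kappa\rho G\le c\mu.
\end{equation}
We prove \eqref{eq:main} and \eqref{eq:mainworst} together. For a function $X$ of $\tau$, write $|X|_q=(\E\|X\|^q)^{1/q}$ and $|X|_\infty=\max_\tau\|X\|$. Put $\nu_2=N$ and $\nu_\infty=N^2$. Two auxiliary lemmas are needed.

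\begin{lemma}\label{lem:moments}
Let $M_b$ and $M_{ab}$ be deterministic matrices of norm at most $\alpha$. For $q\in\{2,\infty\}$,
\[
\Big|\sum_bM_bg_{\tau(b)}\Big|_{2q}\le3\alpha G\sqrt{\nu_q},\qquad\Big|\sum_{a,b}A_{\tau(a)}M_{ab}g_{\tau(b)}\Big|_q\le44\alpha LG\nu_q.
\]
\end{lemma}

\begin{proof}
For $q=\infty$ use the triangle inequality. Let $q=2$, and call the two sums $X$ and $U$.

The sum $X$ has mean zero, and a transposition changes it by at most $4\alpha G$. Lemma~\ref{lem:poincare} gives $\E\|X\|^2\le4N\alpha^2G^2$. If $X'$ is its value after a fixed transposition, then $|\|X\|^2-\|X'\|^2|\le4\alpha G(\|X\|+\|X'\|)$, and $X'$ has the law of $X$. A second application gives $\Var(\|X\|^2)\le64N^2\alpha^4G^4$. Hence $\E\|X\|^4\le80N^2\alpha^4G^4$, which proves the first bound.

Each term of $U$ has norm at most $u=2\alpha LG$. For $a\ne b$ its mean is $-\frac1{N(N-1)}\sum_iA_iM_{ab}g_i$. Adding the diagonal terms gives $\|\E U\|\le2Nu$.

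Fix a set $J$ of two slots, and let $V$ be the sum of those terms of $U$ that have an index in $J$. Condition on $\tau|_J$. Four terms of $V$ are then constant. The others, which are present only when $N\ge4$, sum to $\sum_{a\notin J}\phi_a(\tau(a))$, where
\[
\phi_a(i)=\sum_{j\in J}\big(A_{\tau(j)}M_{ja}g_i+A_iM_{aj}g_{\tau(j)}\big).
\]
Here $\|\phi_a(i)\|\le4u$ and $\sum_{i=1}^N\phi_a(i)=0$. Only two labels are excluded by the conditioning, so the conditional mean of $\sum_{a\notin J}\phi_a(\tau(a))$ has norm at most $8u$. By Lemma~\ref{lem:poincare}, its conditional variance is at most $\frac N4(16u)^2$. Thus $|V|_2\le(12+8\sqrt N)u\le20\sqrt Nu$.

Transposing the two slots in $J$ affects only $V$, so it changes $U$ by at most $40\sqrt Nu$ in the norm $|\cdot|_2$. Lemma~\ref{lem:poincare} gives $\Var(U)\le400N^2u^2$, and so $|U|_2\le22Nu$.
\end{proof}

\begin{lemma}\label{lem:stable}
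Suppose $\eta L^2\le\mu/8$. Let $\pi=(i_1,\dots,i_N)$ be a permutation, and let $z_t=z_{t-1}-\gamma(g_{i_t}+H_{i_t}z_{t-1})$ satisfy $\rho\|z_t\|\le\mu/8$ for $0\le t<N$. Then for every $x\in\R^d$,
\[
\|T_\pi(x)-z_N\|\le\Big(1-\frac{\eta\mu}2\Big)\|x-z_0\|+\gamma\rho\sum_{t=0}^{N-1}\|z_t\|^2.
\]
\end{lemma}

\begin{proof}
Let $z_t+\delta_t$ be the SGD iterates started from $x$. Then
\[
\delta_t=\delta_{t-1}-\gamma\big(\nabla f_{i_t}(\delta_{t-1})-g_{i_t}\big)-\gamma\zeta_t,\qquad
\zeta_t=\int_0^1\big(\nabla^2f_{i_t}(\delta_{t-1}+sz_{t-1})-H_{i_t}\big)z_{t-1}\,ds,
\]
and $\|\zeta_t\|\le\frac\mu8\|\delta_{t-1}\|+\frac\rho2\|z_{t-1}\|^2$. Put $S=\frac{\gamma\rho}2\sum_{t<N}\|z_t\|^2$ and $M=\max_t\|\delta_t-\delta_0\|$. Summing the recursion gives $M\le\frac98\eta L(\|\delta_0\|+M)+S$. Since $\eta L\le\frac18$, this implies $M\le2\eta L\|\delta_0\|+2S$.

Over a full epoch, $\gamma\sum_t(\nabla f_{i_t}(\delta_0)-g_{i_t})=\eta\nabla F(\delta_0)$. Therefore
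\[
\|\delta_N-\delta_0+\eta\nabla F(\delta_0)\|\le\tfrac98\eta LM+\tfrac18\eta\mu\|\delta_0\|+S\le\tfrac12\eta\mu\|\delta_0\|+2S.
\]
Finally, $\|\delta_0-\eta\nabla F(\delta_0)\|\le(1-\eta\mu)\|\delta_0\|$, because $\nabla F(0)=0$ and $\mu I\preceq\nabla^2F\preceq LI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct an explicit sequence $X_e$ that ends near $\gamma v$, and show that SGD follows it. Below, $q\in\{2,\infty\}$, and $\lesssim$ hides absolute constants that do not depend on $c$ once $c$ is small.

\paragraph{Step 1: The process with averaged Hessian.}
Start at $0$ and run the recursion $y\mapsto(I-\gamma H)y-\gamma g_i$ along the whole schedule. Let $Y_e$ be its value after epoch $e$. Then
\[
Y_K=-\gamma\sum_a\sum_{k<K}(I-\gamma H)^{m_k(a)}g_{\tau(a)}.
\]
For an eigenvalue $\lambda$ of $H$, the number $\theta=-N\log(1-\gamma\lambda)$ lies in $[\eta\mu,2\eta L]\subset(0,1]$. Because $\sum_ig_i=0$, we may subtract a common matrix from the coefficients of all slots. Applying Lemma~\ref{lem:weights}(a) on each eigenspace of $H$ gives
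\begin{equation}\label{eq:YK}
\|Y_K\|\le\eta G\Big(\tfrac12(32p\eta L)^p+e^{-\eta\mu K}\Big)\le16p\gamma^2NLG+\eta Ge^{-\eta\mu K}.
\end{equation}
The second inequality uses $32p\eta L\le\frac12$ and $2^{p-1}=N$.

We also need a cruder description at intermediate times. Fix a time and an eigenvalue $\beta\in(0,1)$ of $I-\gamma H$. The weight of slot $b$ is $\sum_{j\ge0}(\beta^j-\beta^{j+1})n_b(j)$, where $n_b(j)$ counts its visits among the last $j+1$ steps. A window of consecutive steps consists of full epochs and at most two partial ones, so $|n_b(j)-n_1(j)|\le2$. Subtracting the coefficient of slot $1$, we find that every intermediate value has the form
\begin{equation}\label{eq:rep}
y=\sum_bM_bg_{\tau(b)},\qquad M_b\text{ deterministic},\quad\|M_b\|\le2\gamma.
\end{equation}

\paragraph{Step 2: The effect of unequal Hessians.}
Fix epoch $e$, with order $i_1,\dots,i_N$. Each $i_t$ is the image under $\tau$ of a deterministic slot. Let $y_0=Y_{e-1},\dots,y_N=Y_e$ be the values of the process from Step 1. Define $h_0=0$ and
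\[
h_t=(I-\gamma H_{i_t})h_{t-1}-\gamma A_{i_t}y_{t-1},
\]
so that $y_t+h_t$ obeys the recursion of Lemma~\ref{lem:stable}. With $\Xi_t=\sum_{s\le t}A_{i_s}y_{s-1}$, we have $h_t=-\gamma\Xi_t-\gamma\sum_{s\le t}H_{i_s}h_{s-1}$. By \eqref{eq:rep} and Lemma~\ref{lem:moments},
\[
|y_t|_{2q}\lesssim\gamma G\sqrt{\nu_q},\qquad|\Xi_t|_q\lesssim\gamma LG\nu_q.
\]
The triangle inequality and $\eta L\le\frac12$ then give
\begin{equation}\label{eq:h}
\max_t|h_t|_q\lesssim\gamma^2LG\nu_q,\qquad|h_N+\gamma\Xi_N|_q\lesssim\eta\gamma^2L^2G\nu_q.
\end{equation}
Substitute $y_{s-1}=y_0-\gamma\sum_{l<s}(g_{i_l}+Hy_{l-1})$ into $\Xi_N$. The contribution of $y_0$ vanishes, since $\sum_iA_i=0$. Hence
\[
\Xi_N=-\gamma B_e-\sum_sA_{i_s}\,\gamma H\sum_{l<s}y_{l-1},\qquad B_e=\sum_{l<s}A_{i_s}g_{i_l}.
\]
By \eqref{eq:rep}, Lemma~\ref{lem:moments} applies to the second term of $\Xi_N$ with $\alpha=2\gamma\eta L$. Together with \eqref{eq:h}, this yields
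\begin{equation}\label{eq:hB}
|h_N-\gamma^2B_e|_q\lesssim\eta\gamma^2L^2G\nu_q.
\end{equation}

\paragraph{Step 3: The second-order term telescopes.}
Define $Z_0=0$ and
\[
Z_e=\frac{\gamma^2}2\sum_{a,b}\Big(\sum_{e'\le e}\varepsilon_{e'}(a,b)\Big)A_{\tau(a)}g_{\tau(b)}.
\]
For $a\ne b$, the indicator that $b$ precedes $a$ is $(1+\varepsilon_e(a,b))/2$. Also $\sum_{i\ne j}A_ig_j=-\sum_iH_ig_i=2NHv$. These facts give the identity below, and Lemmas~\ref{lem:weights}(b) and~\ref{lem:moments} give the bound:
\begin{equation}\label{eq:Z}
\gamma^2B_e=\eta H\gamma v+Z_e-Z_{e-1},\qquad|Z_e|_q\lesssim p\gamma^2LG\nu_q.
\end{equation}

\paragraph{Step 4: An approximate trajectory.}
Let $X_e=Y_e+\gamma v+Z_e$. In epoch $e$, start the recursion of Lemma~\ref{lem:stable} at $z_0=X_{e-1}$. Then
\[
z_t=y_t+h_t+P_t(\gamma v+Z_{e-1}),\qquad P_t=(I-\gamma H_{i_t})\cdots(I-\gamma H_{i_1}).
\]
Expanding the product gives $\|P_t\|\le2$, $\|P_N-I\|\le2\eta L$ and $\|P_N-I+\eta H\|\le\eta^2L^2$. By the identity in \eqref{eq:Z},
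\[
z_N-X_e=(h_N-\gamma^2B_e)+(P_N-I+\eta H)\gamma v+(P_N-I)Z_{e-1}.
\]
Using \eqref{eq:hB}, \eqref{eq:Z}, $\|v\|\le\kappa G/2$ and $\eta\le\gamma\nu_q$, we obtain
\begin{equation}\label{eq:defect}
|z_N-X_e|_q\lesssim\eta\gamma^2(p+\kappa)L^2G\nu_q.
\end{equation}

Next we bound $z_t$. Let $Q_t=\|h_t\|+2\|Z_{e-1}\|$. By \eqref{eq:h}, \eqref{eq:Z} and $p\eta L\le1$, we have $|Q_t|_q\lesssim\gamma G\nu_q/N$ for both values of $q$. Hence $|Q_t^2|_q\le|Q_t|_\infty|Q_t|_q\lesssim\gamma^2G^2\nu_q$. Since $\|z_t\|\le\|y_t\|+Q_t+\gamma\kappa G$,
\begin{equation}\label{eq:z}
|z_t|_\infty\lesssim\eta\kappa G,\qquad\big|\,\|z_t\|^2\big|_q\lesssim\gamma^2\kappa^2G^2\nu_q.
\end{equation}

\paragraph{Step 5: Comparison with SGD.}
For small $c$, \eqref{eq:small} and the first bound in \eqref{eq:z} verify the hypotheses of Lemma~\ref{lem:stable} for every $\tau$. Note that $(p+\kappa)L^2+\kappa^2\rho G=\kappa\Lambda$. The lemma, \eqref{eq:defect} and \eqref{eq:z} therefore give
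\[
|w^{(e)}-X_e|_q\le\Big(1-\frac{\eta\mu}2\Big)|w^{(e-1)}-X_{e-1}|_q+C\eta\gamma^2\kappa\Lambda G\nu_q.
\]
Iterating from $X_0=\gamma v$, we get
\[
|w^{(K)}-X_K|_q\le e^{-\eta\mu K/2}\Big(\|w^{(0)}\|+\frac{\gamma\kappa G}2\Big)+\frac{2C\kappa\Lambda G}\mu\,\gamma^2\nu_q.
\]
Finally, $R_\tau=(w^{(K)}-X_K)+Y_K+Z_K$. Add the bounds \eqref{eq:YK} and \eqref{eq:Z}, and use $pL\le\kappa\Lambda/\mu$. For small $c$ we have $\gamma\kappa G/2+\eta G\le G/(2\mu)$. The case $q=2$ is then \eqref{eq:main}, and the case $q=\infty$ is \eqref{eq:mainworst}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\begin{proof}
The condition on $K$ implies $\gamma n\Lambda\le c\mu$, and $e^{-\gamma n\mu K/2}=(nK)^{-2}$. Thus \eqref{eq:main} reads
\begin{equation}\label{eq:R}
(\E\|R_\tau\|^2)^{1/2}\le\frac D{(nK)^2}+C\,\frac{\gamma n\Lambda}\mu\,\gamma\kappa G.
\end{equation}
Part (a) follows from this, from $\|\gamma v\|\le\gamma\kappa G/2$, and from $\Var(w^{(K)})\le\E\|R_\tau\|^2$.

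For (b), let $H=\frac1n\sum_iH_i$. Since $0\preceq H_i\preceq LI$, Cauchy--Schwarz gives
\[
v^\top Hv=-\frac1{2n}\sum_iv^\top H_ig_i\le\frac12(v^\top Hv)^{1/2}(LG^2)^{1/2}.
\]
Hence $v^\top Hv\le LG^2/4$. The step-size condition gives $\rho\|\gamma v\|\le\mu$, so
\[
F(w_*+\gamma v)-F(w_*)\le\frac{\gamma^2}2v^\top Hv+\frac\rho6\|\gamma v\|^3\le\frac23\gamma^2v^\top Hv\le\frac{\gamma^2LG^2}6.
\]
Smoothness and the inequality $\|\nabla F\|^2\le2L(F-F(w_*))$ imply
\[
F(w^{(K)})-F(w_*)\le2\big(F(w_*+\gamma v)-F(w_*)\big)+L\|R_\tau\|^2.
\]
Under the stronger condition on $K$, the last term of \eqref{eq:R} is at most $\gamma G$. This proves (b).

For (c), enlarge $C$ so that Theorem~\ref{thm:main} also applies with step size $2\gamma$, and let $\widetilde R$ be the remainder of that run. Then $2w^{(K)}-\widetilde w^{(K)}-w_*=2R_\tau-\widetilde R$, and \eqref{eq:main} bounds both terms.
\end{proof}

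\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

As in \citep{rajput,cha}, we look for a quantity that every ordering pushes in the same direction. As in \citep{cha}, extra coordinates handle extreme step sizes. Our quantity is an indefinite quadratic whose value after a step is the same for both types of example.

\begin{proof}
Let $\lambda=L/40$. Choose $\varepsilon_i\in\{-1,0,1\}$ with sum zero and at most one zero entry, and set
\[
f_i(x,y,z,u)=\varepsilon_i^2\,\frac\lambda2(x^2+2y^2)+\varepsilon_i(\lambda xy+Gx)+\frac\mu2z^2+\frac L2u^2.
\]
For $\varepsilon_i\ne0$, the Hessian in $(x,y)$ has eigenvalues $\lambda(3\pm\sqrt5)/2$. Hence every $f_i$ is convex and $L$-smooth. The curvature of $F$ in $(x,y)$ is at least $2\lambda/3=L/60\ge\mu$. Thus \eqref{eq:sc} holds with $w_*=0$ and $F(w_*)=0$. Start at $(G/\lambda,0,G/\mu,G/L)$, which has norm at most $2G/\mu$.

\paragraph{Step 1: A barrier for $\gamma\le2/L$.}
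Put $a=\gamma\lambda\le1/20$, and measure $(x,y)$ in units of $G/\lambda$. A step with $\varepsilon_i=0$ leaves $(x,y)$ unchanged. A step with $\varepsilon_i=\varepsilon=\pm1$ gives
\[
x'=(1-a)x-\varepsilon a(1+y),\qquad y'=(1-2a)y-\varepsilon ax.
\]
The linear part has norm $1-a(3-\sqrt5)/2$ and the constant part has norm $a$. The disc of radius $(3+\sqrt5)/2$ is therefore invariant, and $x^2\le7$ at all times. Define
\[
V(x,y)=\frac{x^2}{1-a}-2y-\frac{y^2}{1-2a}.
\]
On expanding $V(x',y')$, the terms linear in $\varepsilon$ cancel, and
\[
V(x',y')-(1-2a)V(x,y)=\frac{a^2(1+y)^2}{1-a}+2ay^2-\frac{a^3x^2}{(1-a)(1-2a)}.
\]
The first two terms on the right sum to at least $\min_y\{a^2(1+y)^2+2ay^2\}=2a^2/(2+a)\ge0.97a^2$. The subtracted term is at most $0.41a^2$. Hence $V(x',y')\ge(1-2a)V(x,y)+a^2/2$.

Since $V(1,0)\ge a/4$, induction gives $V\ge a/4$ at all times. On the disc of radius $a/9$ about the origin, $V<a/4$. In the original units, every iterate thus has $\|(x,y)\|\ge\gamma G/9$, and
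\begin{equation}\label{eq:floor}
F(w)\ge\frac L{120}\Big(\frac{\gamma G}9\Big)^2\ge10^{-4}\gamma^2LG^2.
\end{equation}

\paragraph{Step 2: All step sizes.}
Let $\ell=\log(nK)\ge1$ and $\Delta=LG^2\ell^2/(\mu nK)^2$. There are three cases.
\begin{itemize}
\item If $\gamma>2/L$, then $|u|$ never decreases. So $F(w)\ge G^2/(2L)\ge\Delta/2$, because $nK\ge\kappa\ell$.
\item If $\gamma\le2/L$ and $\gamma\ge\ell/(3\mu nK)$, then \eqref{eq:floor} gives $F(w)\ge10^{-5}\Delta$.
\item If $\gamma\le2/L$ and $\gamma<\ell/(3\mu nK)$, then $\gamma\mu\le1/30$. The coordinate $z$ gives
\[
F(w)\ge\frac{G^2}{2\mu}(1-\gamma\mu)^{2nK}\ge\frac{G^2}{2\mu}e^{-3\gamma\mu nK}\ge\frac{G^2}{2\mu nK}\ge\frac\Delta2,
\]
because $nK\ge\kappa\ell^2$.\qedhere
\end{itemize}
\end{proof}

\end{document}
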